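\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\par\noindent{\it Proof.}}{~~$\bullet$\par\medskip}
\def\Same{\hbox{\sf same}}
\def\R{\mathbb{R}}

\begin{document}

\title{On the Order of Similarity Needed to Reconstruct the Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-class problem, the probability $P(\Same|x,x')$ that two samples
share a class is known to determine the posterior $P(\omega|x)$ up to class
labels. With more classes this fails, and larger groups of samples have to
be compared.

This paper determines exactly how large the groups must be. If there are
$c$ classes and $P(\Same|x,x')$ has rank $r$, groups of size
$\min(c,\,c-r+3)$ always suffice, and for every $c$ and $r$ there are
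problems for which smaller groups do not. Groups of size $c-r+3$ determine
the number of classes as well. Nothing else is assumed about the posterior.

The paper then shows that reconstruction is already stable at the smallest
group size: an error $\delta$ in the similarities causes an error
$O(\delta^{1/(c-r+1)})$ in the posterior, and this exponent is optimal.
Finally, it gives a classification procedure that approaches the Bayes
error at the optimal rate in the number of groups.
\end{abstract}

\section{Introduction}

Judgments of whether samples belong together are a common substitute for
class labels in clustering and weakly supervised classification
\cite{Bao,Nguyen,Zhang}. What such judgments on pairs reveal is the Bayesian
similarity $P(\Same|x,x')$. Breuel \cite{Breuel} proved that, for two
classes, it determines the class posterior up to an exchange of the labels,
and sketched an argument that only finitely many posteriors remain possible
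for $c$ classes.

Three lines of work bear on the multi-class question. The first keeps to
pairs. Bao et al.\ \cite{Bao} give excess risk bounds for two classes. Zhang
et al.\ \cite{Zhang} observe that rotating the posterior preserves its
pairwise similarity, so the finiteness claim fails for $c\ge3$. Nguyen,
Ibrahim and Fu \cite{Nguyen} restore uniqueness by assuming that each class
has an unambiguous sample or, more generally, that the values of the
posterior are ``sufficiently scattered''. These assumptions exclude all
posteriors that are bounded away from zero and all posteriors whose
components are linearly dependent.

The second line uses larger groups of samples, through the uniqueness of
tensor decompositions. Triples identify a mixture of linearly independent
components \cite{Kruskal,Allman}, and groups of size $2c-1$ identify any
mixture of $c$ components \cite{VScott}. To exclude mixtures with more
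components as well, the sizes are $4$ and $2c$ \cite{VScott}. If any
$\kappa$ components are independent, size $\lceil(2c-1)/(\kappa-1)\rceil$
suffices \cite{VSait}. If the components span dimension $r$ and no two are
proportional, the criterion of Lovitz and Petrov \cite[Theorem~2]{LP} gives
size $2(c-r)+3$.

The third line concerns the recovery of $c$ equally weighted points from
their moments. It is classical that the first $c$ moments suffice.
Hundrieser et al.\ \cite{HMLM} show that the accuracy of such a recovery is
governed by the size of the largest cluster of points. Distinct point sets
with equal moments are the subject of the multidimensional
Prouhet--Tarry--Escott problem \cite{AT}.

This paper shows that the exact group size for reconstructing a posterior
with $c$ classes and rank $r$ is $\min(c,c-r+3)$. The case $c=2$ is Breuel's
theorem. Whenever $4\le r<c$, the size is smaller than both $c$ and
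$2(c-r)+3$, and it holds against alternatives with any number of classes.
The paper also refines the bound for classes in general position, proves a
stability inequality with the optimal exponent at the optimal group size,
and derives matching rates for classification. What remains open is
described in the last section.

\section{Higher-Order Bayesian Similarity}

Let $x$ range over a feature space $\mathbb{X}$ and let
$\omega\in\{1,\ldots,c\}$, with $c\ge2$. We write $p_i(x)=P(\omega=i|x)$ and
call $p=(p_1,\ldots,p_c)$ a posterior. Two posteriors are {\em equivalent}
if they coincide after classes that vanish identically are deleted and the
others are suitably permuted.

\begin{Definition}
For independent samples $(x_1,\omega_1),\ldots,(x_j,\omega_j)$, the
{\em Bayesian similarity of order $j$} is the conditional probability that
all the labels are equal:
\begin{equation}\label{sim}
S^p_j(x_1,\ldots,x_j)=P(\Same|x_1,\ldots,x_j)
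 =\sum_{i=1}^c p_i(x_1)\cdots p_i(x_j).
\end{equation}
Posteriors $p$ and $q$ {\em agree to order $k$} if $S^p_j=S^q_j$ for all
$j\le k$. The {\em rank} of $p$ is the dimension of the span of the
functions $p_1,\ldots,p_c$.
\end{Definition}

Note that $S_1^p=1$. The rank is also the largest rank of a Gram matrix
$(S_2^p(x_a,x_b))$, so it can be read off from the pairwise similarity.

Higher orders need no new kind of annotation. Suppose we are told which
pairs in a group of $k$ samples share a class, and call this the
{\em pattern} of the group. The conditional distribution of the pattern
clearly determines $S_2^p,\ldots,S_k^p$. Conversely, the probability that
the labels are constant on each block of a given partition of the group is
the product of the similarities of the blocks. By M\"obius inversion, the
probability of each pattern is therefore a fixed polynomial in the
similarities. Thus agreement to order $k$ means exactly that patterns of
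groups of size $k$ cannot tell $p$ from $q$.

We use the same language for finite multisets $A,B$ of real vectors. Put
$M_j(A)=\sum_{a\in A}a^{\otimes j}$, and say that $A$ and $B$ agree to order
$k$ if $M_j(A)=M_j(B)$ for $1\le j\le k$. Equivalently,
\begin{equation}\label{test}
\sum_{a\in A}f(a)=\sum_{b\in B}f(b)
\end{equation}
for every polynomial $f$ of degree at most $k$ with $f(0)=0$. The sizes of
$A$ and $B$ may differ.

\section{Relationship between $P(\Same|x_1,\ldots,x_k)$ and $P(\omega|x)$}
\label{exact}

Let us first see how far pairs take us. Let $p$ have rank $r$, and choose
prototypes $z_1,\ldots,z_r$ for which $G=(S_2^p(z_a,z_b))$ is nonsingular.
The vectors $p(z_l)$ form a basis of the span of all the vectors $p(x)$. The
coordinates of $p(x)$ in this basis are $w(x)=G^{-1}(S_2^p(z_l,x))_{l\le r}$,
so
\[
\Bigl|\,p(x)-\sum_l w_l(x)\,p(z_l)\Bigr|^2=0 .
\]
When expanded, this identity involves only $S_2^p$. It therefore holds, with
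the same $w$, for every posterior $q$ with $S_2^q=S_2^p$, whatever its number
of classes. Writing $a_i=(p_i(z_l))_{l\le r}$ and $b_i=(q_i(z_l))_{l\le r}$,
we obtain
\begin{equation}\label{red}
p_i(x)=\langle w(x),a_i\rangle,\qquad q_i(x)=\langle w(x),b_i\rangle .
\end{equation}
The multiset $A$ of the $a_i$ spans $\R^r$, and the entries of $M_j(A)$ are
the values of $S_j^p$ on tuples of prototypes, with repetitions allowed. Our
task is to recover $A$ from as few of these moments as possible.

We need two classical facts. Let $e_j$ be the $j$th elementary symmetric
function, taken to be zero when there are fewer than $j$ variables. Newton's
identities express $e_j$ as a polynomial in the first $j$ power sums, and
that polynomial does not depend on the number of variables.

\begin{Lemma}\label{newton}
Two multisets of $n$ vectors each that agree to order $n$ are equal.
\end{Lemma}

\begin{Proof}
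Choose a linear form $\ell$ that separates the distinct points of $A\cup B$.
Newton's identities give $\prod_a(t-\ell(a))=\prod_b(t-\ell(b))$, so $A=B$.
\end{Proof}

\begin{Lemma}\label{gap}
If a finite list of real numbers satisfies $e_{m+1}=e_{m+2}=0$, then at most
$m$ of the numbers are nonzero.
\end{Lemma}

\begin{Proof}
Let $g$ be a nonconstant polynomial with only real roots, $v$ of them
distinct. These account for $\deg g-v$ roots of $g'$. Rolle's theorem
supplies the other $v-1$, one in each gap, and these must be simple. So $g'$
has only real roots, and each multiple root of $g'$ is a multiple root of
$g$.

Now let $t_1,t_2,\ldots$ be the numbers and put
$F(u)=\prod_i(1+t_iu)=\sum_je_ju^j$. If $\deg F>m$, then $F^{(m+1)}$ is a
nonzero polynomial with a multiple root at $0$. Applying the observation
$m+1$ times gives $F(0)=0$, whereas $F(0)=1$.
\end{Proof}

The idea is now to look at $A$ through a linear form that vanishes on $r-1$
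of its points. Two extra moments force every alternative to have equally few
points at which the form is nonzero.

\begin{Lemma}\label{key}
Let $A$ be a multiset of $c$ real vectors spanning dimension $r\ge1$. If a
finite multiset $B$ of real vectors agrees with $A$ to order $c-r+3$, then
$A$ and $B$ have the same nonzero elements, with the same multiplicities.
\end{Lemma}

\begin{Proof}
The range of the matrix $M_2(A)=M_2(B)$ is both the span of $A$ and the span
of $B$. We work in this space. Choose a basis from $A$, let $\ell$ be any
member of the dual basis, and put $m=c-r+1$.

At most $m$ of the numbers $\ell(a)$, $a\in A$, are nonzero, so they satisfy
$e_{m+1}=e_{m+2}=0$. The numbers $\ell(b)$, $b\in B$, have the same power
sums up to order $m+2$, and hence the same $e_1,\ldots,e_{m+2}$. By
Lemma~\ref{gap}, at most $m$ of them are nonzero. It follows that
\[
\prod_{a\in A}(1+u\ell(a))=\prod_{b\in B}(1+u\ell(b)),
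\]
so $\ell$ takes each nonzero value equally often on $A$ and on $B$.

Let $s\ne0$ be a value taken $n\ge1$ times, and let $A_s$ and $B_s$ be the
submultisets on which it is taken. There are at most $m-n$ other nonzero
values. So there is a polynomial $h$ of degree at most $m-n+1$ that equals
$1$ at $s$ and vanishes at $0$ and at the other values. For any polynomial
$g$ of degree at most $n$, Equation~\ref{test} applies to
$f(v)=h(\ell(v))g(v)$ and gives $\sum_{A_s}g=\sum_{B_s}g$. By
Lemma~\ref{newton}, $A_s=B_s$.

Thus $A$ and $B$ coincide outside the kernel of $\ell$. Every nonzero vector
lies outside the kernel of some member of the dual basis.
\end{Proof}

Together with the reduction to prototypes, this gives the main result.

\begin{Theorem}\label{main}
Let $p$ be a posterior with $c$ classes and rank $r$.
\begin{itemize}
\item[(a)] Every posterior, with any finite number of classes, that agrees
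with $p$ to order $c-r+3$ is equivalent to $p$.
\item[(b)] Every posterior with $c$ classes that agrees with $p$ to order
$\min(c,c-r+3)$ is equivalent to $p$.
\end{itemize}
In both parts, the similarities of order three and higher are needed only on
tuples formed from the $r$ prototypes.
\end{Theorem}

\begin{Proof}
Let $q$ be the other posterior. In both parts $S_2^q=S_2^p$, so
Equation~\ref{red} holds, and the multisets of the $a_i$ and of the $b_i$
agree to the stated order. If that order is $c-r+3$, apply Lemma~\ref{key}.
If it is $c$ and $q$ has $c$ classes, apply Lemma~\ref{newton}. Either way,
the nonzero $b_i$ are a permutation of the nonzero $a_i$, and
Equation~\ref{red} shows that $q$ is equivalent to $p$.
\end{Proof}

So the posterior can be reconstructed in three steps. We compute the
prototypes and $w$ from $P(\Same|x,x')$, solve the finitely many moment
equations for the real vectors $a_i$, and extend to all $x$ by
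Equation~\ref{red}. For a problem with $100$ classes and rank $90$, for
example, groups of $13$ suffice, where the earlier rank bound asks for $23$.

\section{Ambiguous Posteriors}\label{amb}

To see that the order cannot be lowered, we use the familiar fact that the
low moments of a regular polygon do not change when it is rotated. Let
$n\ge2$ and $0<\rho\le\frac12$. For a feature $\theta$ on the circle and a
phase $\tau$, define the posterior
\begin{equation}\label{poly}
p_i^\tau(\theta)=\frac1n\Bigl(1+\rho\cos\bigl(\theta-\tau-\tfrac{2\pi i}{n}\bigr)\Bigr),
\qquad i=1,\ldots,n .
\end{equation}
Its similarity of order $j$ is a polynomial of degree at most $j$ in $\rho$.
The coefficient of $\rho^l$ has the form $\sum_iF(\tau+2\pi i/n)$, where $F$
is a trigonometric polynomial of degree at most $l$. The sum removes every
frequency not divisible by $n$. Hence {\em the coefficients of
$\rho^0,\ldots,\rho^{n-1}$ do not depend on $\tau$}, and in particular all
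the $p^\tau$ agree to order $n-1$.

We can also add an {\em isolated class} to a problem. This means adding one
new point to the feature space, together with a new class that has
probability one there and zero elsewhere. Doing so raises both $c$ and $r$
by one and preserves agreement to any order.

\begin{Theorem}\label{sharp}
For all $c\ge2$ and $1\le r\le c$, there is a continuum of pairwise
inequivalent posteriors with $c$ classes and rank $r$ that agree to order
$\min(c,c-r+3)-1$.
\end{Theorem}

\begin{Proof}
Take $n=\min(c,c-r+3)$ and $0\le\tau<\pi/n$. If $r\ge3$, then $n=c-r+3\ge3$,
and the $p_i^\tau$ span the same space as $1,\cos\theta,\sin\theta$. Adding
$r-3$ isolated classes gives $c$ classes and rank $r$.

If $r\le2$, then $n=c$. Restrict the feature space to $\{0\}$ for $r=1$ and
to $\{0,\pi\}$ for $r=2$. In the latter case $p^\tau(0)$ and $p^\tau(\pi)$
are distinct probability vectors, because $\cos\tau\ne0$, so the rank is two.

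In every case the largest class probability at $\theta=0$ is
$(1+\rho\cos\tau)/n$, which is strictly decreasing in $\tau$. Different
phases therefore give inequivalent posteriors.
\end{Proof}

Theorem~\ref{main}(b) is thus exact for all $c$ and $r$, and
Theorem~\ref{main}(a) is exact for $r\ge3$. In that range, not knowing the
number of classes costs nothing.

\section{Classes in General Position}

In the examples above, all the linear dependence is concentrated in three
dimensions. When it is more spread out, smaller groups suffice. For
$\kappa\le r$, call $p$ {\em $\kappa$-independent} if any $\kappa$ of the
functions $p_i$ are linearly independent.

Here the work is done by the splitting theorem of Lovitz and Petrov
\cite[Corollary~10]{LP}, of which we need the following case. Let $k\ge2$,
and let $y_1,\ldots,y_N$ be nonzero vectors spanning dimension $s+1$, with
$2\le N\le ks+1$. Then the multiset of tensors $y_i^{\otimes k}$
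{\em splits}: it can be divided into two nonempty parts whose spans meet
only in zero.

\begin{Theorem}\label{gp}
Let $3\le\kappa\le r\le c$ and $k=3+\lfloor2(c-r)/(\kappa-1)\rfloor$. If $p$
is $\kappa$-independent, with $c$ classes and rank $r$, then every $c$-class
posterior that agrees with $p$ to order $k$ is equivalent to $p$. For odd
$\kappa$, the statement is false with $k-1$ in place of $k$.
\end{Theorem}

\begin{Proof}
Suppose that the multisets $A$ and $B$ of Equation~\ref{red} differ. Among
pairs of distinct submultisets $A'\subseteq A$, $B'\subseteq B$ that have
equal size and agree to order $k$, choose one of least size $n$. By
minimality, they have no common point. They have the same mean and
covariance, and hence the same affine hull, of dimension $s\ge1$.

The sums of $(1,v)^{\otimes k}$ over $v\in A'$ and over $v\in B'$ are equal.
If these $2n$ tensors split, the equality would hold within each part. The
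first coordinate shows that a part would then contain equally many points of
$A'$ and $B'$, contradicting minimality. Hence $2n\ge ks+2$.

In particular $n>s+1\ge\dim\mathrm{span}\,A'$, which forces $\kappa\le s+1$.
It follows that
\[
c-r\ \ge\ n-\dim\mathrm{span}\,A'\ \ge\ n-s-1\ \ge\ \frac{(k-2)s}{2}
\ \ge\ \frac{(k-2)(\kappa-1)}2,
\]
contrary to the choice of $k$.

For $\kappa=2h+1$, take $n=c-r+\kappa$ in Equation~\ref{poly} and replace
$\cos t$ by $h^{-1}\sum_{l=1}^h\cos lt$. The Fourier coefficients of the $n$
classes form a Vandermonde matrix with distinct nodes, up to nonzero row and
column factors. So the posterior has rank $\kappa$ and is
$\kappa$-independent. Add $r-\kappa$ isolated classes. The similarity of
order $j$ does not depend on $\tau$ as long as $jh<n$, that is, for
$j\le k-1$. Class $i\le n$ has its only maximum at $\tau+2\pi i/n$, so the
phases $0\le\tau<\pi/n$ give inequivalent posteriors.
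\end{Proof}

The bound of \cite{VSait} can be written as
$3+\lfloor2(c-\kappa)/(\kappa-1)\rfloor$. Theorem~\ref{gp} replaces
$c-\kappa$ in it by $c-r$.

\section{Approximate Similarity}

A trained model matches the similarities only approximately, so we need a
quantitative form of Theorem~\ref{main}. Fix a distribution $P(x)$, and let
all norms of functions be $L^2$ norms under $P(x)$ or its powers. For
measurable $c$-class posteriors $p$ and $q$, put
\[
\delta_k(p,q)^2=\sum_{j=2}^k\|S_j^p-S_j^q\|^2,\qquad
\Delta(p,q)^2=\min_\sigma\sum_{i=1}^c\|p_i-q_{\sigma(i)}\|^2,
\]
where $\sigma$ ranges over permutations. Define $\Delta(A,B)$ in the same
way for multisets of equal size. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the
eigenvalues of the integral operator with kernel $S_2^p$. Its trace is at
most one, and testing it on the constant function shows that
$\lambda_1\ge1/c$.

The difficulty comes from classes that nearly coincide. We treat one such
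cluster first. Estimates of this kind are known (compare \cite{HMLM}), and
we include a proof of the form we need.

\begin{Lemma}\label{cluster}
Let $A$ and $B$ each consist of $n$ vectors of length at most
$\varepsilon\le1$ in $\R^D$. For a multi-index $\alpha$, let
$\gamma_\alpha=\sum_Aa^\alpha-\sum_Bb^\alpha$, and let
$\Gamma=\max_{1\le|\alpha|\le n}|\gamma_\alpha|$. Then
$\Delta(A,B)=O(\Gamma^{1/n})$, and $\gamma_\alpha=O(\varepsilon\Gamma)$ for
$|\alpha|>n$. The constants depend only on $n$, $D$ and $\alpha$.
\end{Lemma}

\begin{Proof}
For a linear form $\ell$ of norm one, the first $n$ power sums of $\ell(A)$
and $\ell(B)$ are $O(\varepsilon)$ and differ by $O(\Gamma)$. For $j>n$, the
$j$th power sum of $n$ numbers is a polynomial in the first $n$ power sums.
By homogeneity, that polynomial has no constant or linear term. The $j$th
power sums therefore differ by $O(\varepsilon\Gamma)$. Each monomial of
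degree $j$ is a linear combination of $j$th powers of linear forms, which
proves the second claim.

The coefficients of $\prod_a(t-\ell(a))$ and $\prod_b(t-\ell(b))$ also differ
by $O(\Gamma)$. Ostrowski's theorem (see \cite{BEK}) says that if two monic
polynomials of degree $n$ have their roots in the unit disc and their
coefficients differ by at most $\eta$, then their roots can be paired within
distance $C_n\eta^{1/n}$. It remains to choose $\ell$ with
$|\ell(a-b)|\ge\xi|a-b|$ for all $n^2$ pairs $(a,b)$. By the union bound, a
uniformly random $\ell$ does this with positive probability when
$\xi=\xi(n,D)>0$ is small enough.
\end{Proof}

Next we show that errors in different clusters cannot cancel, even when only
the orders allowed by Theorem~\ref{main} are observed. We use the Rado--Horn
theorem \cite{Horn}: a finite family of vectors can be partitioned into $K$
linearly independent sets, some possibly empty, if every subfamily spanning
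dimension $s$ has at most $Ks$ members. Using such partitions to interpolate
derivatives is an idea found in Nagel and Trok \cite{NT}.

\begin{Lemma}\label{jets}
Let $u_1,\ldots,u_n\in\R^D$ be distinct points whose affine hull has
dimension $d$, and let $m_1,\ldots,m_n$ be positive integers with sum $c$.
Let
\[
L_if=\sum_{1\le|\alpha|\le m_i}t_{i,\alpha}\,\partial^\alpha f(u_i).
\]
If $\sum_iL_if=0$ for all polynomials $f$ of degree at most
$\min(c,c-d+2)$, then all the coefficients $t_{i,\alpha}$ are zero.
\end{Lemma}

\begin{Proof}
Suppose not. Delete the points with $L_i=0$, and lower each remaining $m_i$
to the exact order of $L_i$. Neither step increases $c$ or $c-d$, so the
hypothesis still holds. For each $i$, the value of $L_i$ on
$v\mapsto\ell(v-u_i)^{m_i}$ is now a nonzero polynomial in the linear form
$\ell$. Fix $\ell$ so that all these values are nonzero and the numbers
$s_i=\ell(u_i)$ are distinct. We will construct an $f$ of the allowed degree
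with $L_1f\ne0$ and $L_if=0$ for $i>1$, which is a contradiction.

If $d\le2$, the allowed degree is $c$. Take $f=g\circ\ell$, where $g(s_1)=0$
and
\[
g'(t)=(t-s_1)^{m_1-1}\prod_{i>1}(t-s_i)^{m_i}.
\]
Then $g$ has degree $c$ and a zero of order exactly $m_1$ at $s_1$, so
$L_1f\ne0$. For $i>1$, its derivatives of orders $1,\ldots,m_i$ vanish at
$s_i$, so $L_if=0$.

Now let $d\ge3$, and put $K=n-d+1\ge2$. An affine subspace of dimension
$s\le d$ misses at least $d-s$ of the points, so it contains at most $K+s-1$
of them. Call a line heavy if it contains more than $K/2+1$ of the points,
and hence at least $(K+3)/2$. Two heavy lines would give at least $K+2$
points in a plane if they were coplanar, and at least $K+3$ points in a
three-dimensional affine subspace otherwise. Both are impossible. So at most
one line is heavy, and we can number the points so that $u_1$ lies on no
heavy line.

Consider the family consisting of two copies of each $u_i-u_1$, $i>1$. A
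subfamily spanning dimension one has at most $K$ members. A subfamily
spanning dimension $s\ge2$ has at most $2(K+s-2)$ members, and this is at
most $Ks$ because $(K-2)(s-2)\ge0$. The family can therefore be partitioned
into $K$ independent sets.

For each of these sets, choose an affine function that equals $1$ at $u_1$
and vanishes at the points $u_i$ represented in the set. Each $u_i$ with
$i>1$ is a zero of at least two of these functions. For each $i>1$, choose
$m_i-1$ more affine functions that equal $1$ at $u_1$ and vanish at $u_i$.
Let $H$ be the product of all the chosen functions, and put
$f(v)=\ell(v-u_1)^{m_1}H(v)$. Since $H(u_1)=1$, we have $L_1f\ne0$. For
$i>1$, at least $m_i+1$ factors vanish at $u_i$, so $L_if=0$. Finally,
\[
\deg f\le m_1+K+\sum_{i>1}(m_i-1)=c-d+2,
\]
as required.
\end{Proof}

We combine these lemmas by normalizing moment differences and passing to a
limit, a method used for mixture models by Heinrich and Kahn \cite{HK}. In
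the statement, $r$ may be any integer up to the rank of $p$.

\begin{Theorem}\label{stab}
For each $c\ge2$ there is a constant $C_c$ with the following property. Let
$p$ and $q$ be $c$-class posteriors on any feature space, with any $P(x)$,
and suppose that $p$ has $\lambda_r>0$. Then, with $k=\min(c,c-r+3)$,
\[
\Delta(p,q)^{\,c-r+1}\le C_c\,\lambda_r^{-k/2}\,\delta_k(p,q).
\]
\end{Theorem}

\begin{Proof}
Put $m=c-r+1$. We first reduce to a compact set that depends only on $c$ and
$r$. Embed the span of the $p_i$ and $q_i$ isometrically in $\R^{2c}$. Then
$\|S_j^p-S_j^q\|$ is the Euclidean norm of
$\sum_ip_i^{\otimes j}-\sum_iq_i^{\otimes j}$, which is zero for $j=1$.

Let $T$ be the linear map that multiplies the eigenspace of
$\sum_ip_i^{\otimes2}$ with eigenvalue $t$ by $\max(t,\lambda_r)^{-1/2}$.
Then $\|T\|\le\lambda_r^{-1/2}$ and $\|T^{-1}\|\le1$. For $A=\{Tp_i\}$ and
$B=\{Tq_i\}$, we get $\Delta(p,q)\le\Delta(A,B)$ and
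\[
\eta(A,B):=\max_{1\le j\le k}|M_j(A)-M_j(B)|\le\lambda_r^{-k/2}\delta_k(p,q).
\]
If $\eta(A,B)>1$, the claim follows from $\Delta(p,q)\le\sqrt2$. Otherwise,
the $r$ largest eigenvalues of $M_2(A)$ equal one and all the vectors have
length at most $\sqrt2$. These conditions define a compact set of pairs
$(A,B)$, and it suffices to prove $\Delta^m=O(\eta)$ on that set.

If this fails, there is a sequence $(A^\nu,B^\nu)$ in the set with
$\Delta_\nu>0$ and $\eta_\nu/\Delta_\nu^m\to0$. Pass to a convergent
subsequence. The two limits agree to order $k$, and the first spans
dimension at least $r$. They are therefore equal, by Lemma~\ref{newton} or
Lemma~\ref{key}. Let $u_1,\ldots,u_n$ be the distinct points of the common
limit, with multiplicities $m_i$ and affine dimension $d$. Since $n\ge r$
and $d\ge r-1$,
\[
m_i\le m,\qquad \min(c,c-d+2)\le k .
\]

Divide $A^\nu$ and $B^\nu$ into clusters $A_i^\nu$ and $B_i^\nu$ of $m_i$
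points tending to $u_i$, and put
\[
\gamma^\nu_{i,\alpha}=\sum_{a\in A_i^\nu}(a-u_i)^\alpha
 -\sum_{b\in B_i^\nu}(b-u_i)^\alpha,\qquad
\Gamma_\nu=\max_i\max_{1\le|\alpha|\le m_i}|\gamma^\nu_{i,\alpha}| .
\]
Since $\Gamma_\nu\to0$ and $m_i\le m$, Lemma~\ref{cluster} gives
$\Delta_\nu^m=O(\Gamma_\nu)$. Hence $\Gamma_\nu>0$ for large $\nu$, and
$\eta_\nu/\Gamma_\nu\to0$. Along a further subsequence, the ratios
$\gamma^\nu_{i,\alpha}/(\alpha!\,\Gamma_\nu)$ with $1\le|\alpha|\le m_i$
converge to numbers $t_{i,\alpha}$ that are not all zero. The ratios with
$|\alpha|>m_i$ tend to zero, again by Lemma~\ref{cluster}.

For a fixed polynomial $f$ of degree at most $k$, Taylor's formula gives
\[
\sum_i\sum_{1\le|\alpha|\le k}\frac{\gamma^\nu_{i,\alpha}}{\alpha!}\,
\partial^\alpha f(u_i)=\sum_{A^\nu}f-\sum_{B^\nu}f=O(\eta_\nu).
\]
The terms with $\alpha=0$ cancel because corresponding clusters have equal
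size. Dividing by $\Gamma_\nu$ and taking the limit, we find
$\sum_iL_if=0$ for all such $f$. This contradicts Lemma~\ref{jets}.
\end{Proof}

With $r=1$, the theorem gives $\Delta=O(\delta_c^{1/c})$ uniformly over all
posteriors. With $r=c\ge3$, it gives a Lipschitz bound from triples. The
next section shows that every exponent in between is optimal as well.

\section{Classification from Finite Samples}

We now turn reconstruction into a classification procedure. Keep
$k=\min(c,c-r+3)$ and $m=c-r+1$. Write $R(g)$ for the error rate of a
classifier $g$ and $R^*$ for the Bayes error. Suppose we have a finite set
$\mathcal F$ of $c$-class models, the features and patterns of $N$
independent groups of $k$ samples, and $N_0$ further samples with labels.

For each group, let $Y_j$ be $1$ if its first $j$ samples share a class and
$0$ otherwise. First, choose $\hat q\in\mathcal F$ to minimize the total
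over all groups of the loss
\begin{equation}\label{loss}
\sum_{j=2}^k\bigl(Y_j-S_j^q(x_1,\ldots,x_j)\bigr)^2 .
\end{equation}
Then, among the $c!$ relabelings of the rule
$x\mapsto\arg\max_i\hat q_i(x)$, let $\hat g$ be one that makes the fewest
errors on the labeled samples. As in \cite{Breuel}, the labels are used only
to name the classes.

\begin{Theorem}\label{upper}
Suppose that the true posterior $p$ lies in $\mathcal F$ and has
$\lambda_r>0$. For $0<\beta<\frac12$, with probability at least $1-2\beta$,
\[
R(\hat g)-R^*\le
C'_c\left(\frac{\ln(|\mathcal F|/\beta)}{\lambda_r^k\,N}\right)^{1/(2m)}
+\sqrt{\frac{2\ln(2\cdot c!/\beta)}{N_0}},
\]
where $C'_c$ depends only on $c$.
\end{Theorem}

\begin{Proof}
Fix $q\in\mathcal F$ and write $\delta=\delta_k(p,q)$. Let $Z$ be the loss
of $q$ minus the loss of $p$ on one group. Then $EZ=\delta^2$, $|Z|\le k$
and $EZ^2\le4k\delta^2$. By Bernstein's inequality, the probability that $q$
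has total loss at most that of $p$ is at most $\exp(-N\delta^2/(10k))$. So,
with probability at least $1-\beta$,
\[
\delta_k(p,\hat q)^2\le10k\ln(|\mathcal F|/\beta)/N .
\]
Theorem~\ref{stab} converts this into a bound on $\Delta(p,\hat q)$.

Relabel any model $q$ so as to attain $\Delta(p,q)$, and let $g$ be its
maximum posterior rule. If $i$ maximizes $p_i(x)$ and $l=g(x)$, then, at $x$,
\[
p_i-p_l\le(p_i-q_i)-(p_l-q_l)\le\sqrt2\,|p-q| .
\]
Taking expectations gives
\begin{equation}\label{plug}
R(g)-R^*\le\sqrt2\,\Delta(p,q).
\end{equation}
Finally, by Hoeffding's inequality, with probability at least $1-\beta$ the
empirical error rates of all $c!$ relabelings are within
$\sqrt{\ln(2\cdot c!/\beta)/(2N_0)}$ of their true error rates. Choosing the
empirically best one costs at most twice that amount.
\end{Proof}

Could larger groups, or a different procedure, give a better power of $N$?
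For $r=c$ we already have the parametric rate $N^{-1/2}$. For $r<c$, the
polygons of Section~\ref{amb} show that they could not, even if the classes
are named for free. Let $\mathcal E_p(g)$ denote the smallest excess error,
under $p$, of any relabeling of $g$.

\begin{Theorem}\label{lower}
Let $1\le r<c$, and fix any group size $K\ge2$. There are a distribution
$P(x)$ and a constant $b>0$ such that, for each $N\ge1$, there are two
$c$-class posteriors $p$ and $q$, both with $\lambda_r\ge c^{-2}$, for which
every classifier $\hat g$ learned from $N$ groups of size $K$ satisfies
\[
\max\bigl(E_p\,\mathcal E_p(\hat g),\ E_q\,\mathcal E_q(\hat g)\bigr)
\ge b\,N^{-1/(2m)} .
\]
Moreover, the exponent $c-r+1$ in Theorem~\ref{stab} cannot be lowered, even
if $\delta_k$ is replaced by $\delta_K$.
\end{Theorem}

\begin{Proof}
Use Equation~\ref{poly} with $n=m\ge2$, taking $\tau=0$ for $p$ and
$\tau=\pi/m$ for $q$, and add $r-1$ isolated classes. Give mass $1/r$ to
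each isolated point and spread mass $1/r$ uniformly over the circle. On the
normalized indicator functions of these $r$ pieces, the quadratic form of
either pairwise similarity is diagonal, with entries
$1/(rm),1/r,\ldots,1/r$. Hence $\lambda_r\ge c^{-2}$. Below, the positive
constants $b_i$ depend only on $c$ and $K$.

Consider the arcs $J=[\pi/(3m),2\pi/(3m)]$ and $-J$. Under $p$, the same
class is the most probable one on both arcs. Under $q$, one class is the
most probable on $J$ and a different class on $-J$. In each case the margin
over all other classes is at least $b_1\rho$. If a classifier $g$ takes one
and the same value on more than half of each arc, then each of its
relabelings differs from the Bayes rule of $q$ on at least half of an arc.
If it does not, the same holds for the Bayes rule of $p$. Thus every $g$
satisfies
\begin{equation}\label{sep}
\mathcal E_p(g)+\mathcal E_q(g)\ge b_2\rho .
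\end{equation}

By Section~\ref{amb}, the similarities of $p$ and $q$ of orders up to $K$
differ by $O(\rho^m)$, uniformly in the features. So
$\delta_K(p,q)=O(\rho^m)$. Taking $g$ to be the Bayes rule of $q$ in
Equations~\ref{plug} and~\ref{sep} gives $\Delta(p,q)\ge b_2\rho/\sqrt2$.
Letting $\rho\to0$ proves the last assertion.

The conditional probabilities of the patterns are polynomials in the
similarities, so they also differ by $O(\rho^m)$. Given the features, each
pattern has probability zero under both posteriors or at least $(2m)^{-K}$
under both. The $\chi^2$ divergence for one group is therefore
$O(\rho^{2m})$, and the Kullback--Leibler divergence for $N$ groups is
$O(N\rho^{2m})$. Take $\rho=b_3N^{-1/(2m)}$ with $b_3$ small. By Pinsker's
inequality, the two distributions of the data are within $\frac12$ in total
variation. As in Le Cam's two-point method, we integrate Equation~\ref{sep}
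against the minimum of these two distributions and obtain
$E_p\mathcal E_p(\hat g)+E_q\mathcal E_q(\hat g)\ge b_2\rho/2$.
\end{Proof}

For two classes and $r=1$, the rate is $N^{-1/4}$, the same power that
appears in the bound of Bao et al.\ \cite{Bao}. Theorems~\ref{upper}
and~\ref{lower} show that this power is optimal in the present setting, that
its counterpart for $c$ classes is $N^{-1/(2c)}$, and that it improves to
$N^{-1/(2(c-r+1))}$ when $\lambda_r$ is bounded below.

\section{Discussion}

The equivalence between similarity and the posterior extends from two
classes to any number, once similarity is taken to order $\min(c,c-r+3)$.
The quantity that matters is the rank deficiency $c-r$. Each unit of it
costs one more sample per group, until the groups have size $c$, and raises
the exponent in the stability inequality by one. Groups below this size can
leave a continuum of posteriors, while larger groups of any fixed size do
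not improve the worst-case rate.

The gain over the rank bounds for mixture models has a simple source. Those
bounds concern a single tensor whose terms carry unknown weights. The
pattern of a group reveals the similarities of all lower orders too, and
each class enters all of them with weight one. This makes Newton's
identities available, and the fact that probabilities are real numbers then
rules out additional classes.

Some questions remain. The constant in Theorem~\ref{stab} comes from
compactness and is not explicit. That theorem, unlike
Theorem~\ref{main}(a), compares models with the same number of classes. We
have not shown that Theorem~\ref{gp} is exact for even $\kappa$, and we make
no claim that the moment equations can be solved efficiently at the optimal
order.

\end{document}
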